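\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\zg{\mathbf{z}}\def\xg{\mathbf{x}}\def\yg{\mathbf{y}}\def\nv{\mathbf{n}}
\def\ag{\mathbf{a}}\def\bg{\mathbf{b}}\def\eg{\mathbf{e}}\def\gv{\mathbf{g}}
\def\xig{\boldsymbol{\xi}}
\def\Ag{\mathbf{A}}\def\Bg{\mathbf{B}}\def\Cg{\mathbf{C}}\def\Ig{\mathbf{I}}
\def\Mg{\mathbf{M}}\def\Pg{\mathbf{P}}\def\Rg{\mathbf{R}}\def\Sg{\mathbf{S}}
\def\Tg{\mathbf{T}}\def\Ug{\mathbf{U}}\def\Dg{\boldsymbol{\Delta}}
\def\Mc{\widehat{\mathbf{M}}}\def\Mt{\widetilde{\mathbf{M}}}
\def\Pig{\boldsymbol{\Pi}}\def\Pic{\widehat{\boldsymbol{\Pi}}}
\def\Sp{\mathcal{S}}\def\LL{\mathcal{L}}\def\CN{\mathcal{CN}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]

\begin{document}
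\title{Consistency of robust signal subspace estimates\\ in additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace methods such as MUSIC are often made robust by replacing the sample covariance matrix with an $M$-estimator of scatter. The theory behind this practice assumes elliptical snapshots, whereas a source added to an independent impulsive noise is in general not elliptical. This paper determines when the signal subspace is still the dominant eigenspace of the limit of the estimator. The number $m$ of sensors is fixed and the sources have an arbitrary joint distribution. Firstly, a weight function $u$ and all its admissible multiples have this property, for every source and every spherical noise, if and only if $s^{m+1}u(s)$ is strictly convex. Tyler's and Student's estimators satisfy the condition. Huber's estimator, whatever its tuning, can give a Gaussian source the smallest eigenvalue. Secondly, every admissible weight succeeds when the spherical noise is unimodal. Thirdly, each of these three estimators fails for some source when the noise is white and circular but not spherical. Finally, we bound the eigenvalue gap of Tyler's estimator from below. In K-distributed noise of shape $\nu<1$, the asymptotic variance of its subspace estimate is $O(\mathrm{SNR}^{-2\nu})$ at low signal-to-noise ratio (SNR), against the order $\mathrm{SNR}^{-2}$ for the sample covariance matrix.
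\end{abstract}

\section{Introduction}

Many array processing methods, of which MUSIC \cite{Schmidt} is the best known, estimate the signal subspace by the dominant eigenspace of the Sample Covariance Matrix (SCM). They work because covariance matrices add: an independent source raises the eigenvalues of a white noise on the signal subspace and nowhere else. In impulsive noise, it is common to replace the SCM with an $M$-estimator of scatter \cite{Maronna,Tyler,OK03,OTKP}. Mahot, Pascal, Forster and Ovarlez \cite{Mahot} showed that, for complex elliptical data, a scale-invariant function of an $M$-estimator has the same asymptotic distribution as that function of a Wishart matrix, up to a variance factor $\sigma_1$.

One experiment of \cite{Mahot} lies outside this theory. It applies MUSIC, with Huber's estimator, to a Gaussian source in additive K-distributed noise, and the authors indicate that several sources could be treated in the same way. Here the noise is elliptical but the snapshot is not. The limit of the estimator need not be proportional to the covariance matrix, and robust scatter matrices do not share the additivity of the covariance (see \cite{NT} for related pitfalls of plug-in methods). This raises a question which comes before any computation of variance: \emph{does adding a source always raise the eigenvalues of an $M$-estimator above the noise level?}

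The closest results are those of Visuri, Oja and Koivunen \cite{VOK}, who obtained convergent subspace estimates from spatial sign and rank covariance matrices in spherical noise, and of Todros and Hero \cite{TH}, who used a radially weighted covariance matrix. Their weights depend on the Euclidean norm. The weights of an $M$-estimator depend on the unknown solution, which each source deforms. Couillet \cite{Couillet} analyzed $M$-estimators in the additive model when the dimension grows with the sample size, for a fixed number of independent sources with bounded moments. In fixed dimension, Abeida and Delmas \cite{AD} treat additive noise for the SCM, but their results for $M$-estimators, like those of \cite{DBP}, assume elliptical snapshots. The recovery theorems of \cite{Zhang,LZ} concern a different model, a mixture of outliers and of points of the subspace. To our knowledge, the above question has not been studied in fixed dimension.

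We answer it without any moment or independence assumption on the components of the source. In spherical noise, the answer is positive if $s^{m+1}u(s)$ is strictly convex, $u$ being the weight function, or if the noise is unimodal. The second case justifies the experiment of \cite{Mahot} and its extension to several sources. We then show that the convexity condition is necessary up to the normalization of $u$, and that Huber's estimator can fail. For the usual estimators, sphericity of the noise is necessary too. The main tool is an exact identity which interpolates between pure noise and the snapshot. It also gives a lower bound on the eigenvalue gap of Tyler's estimator.

Section \ref{sec:back} describes the model and Section \ref{sec:known} collects the standard facts that we use. Section \ref{sec:main} contains the new results. Section \ref{sec:ex} applies them to three examples and Section \ref{sec:conc} concludes.

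We write $^*$ for conjugation, $^H$ for conjugate transposition, $j$ for the imaginary unit and $\|\cdot\|$ for the Euclidean norm. The coordinates of a vector $\zg$ are $z_1,\dots,z_m$, and $\CN$ denotes the circular complex normal distribution. Throughout, $m\ge2$.

\section{Background}\label{sec:back}

\subsection{The additive model}

We observe $N$ independent copies $\zg^{(1)},\dots,\zg^{(N)}$ of
\begin{equation}\label{eq:model}
\zg=\xg+\nv\in\mathbb{C}^m ,
\end{equation}
where the source $\xg$ and the noise $\nv$ are independent. The noise has a density, and therefore so does $\zg$. The \emph{signal subspace} $\Sp$ is the smallest complex subspace which contains $\xg$ almost surely. The only assumption on $\xg$ is that $d=\dim\Sp$ satisfies $1\le d\le m-1$.

The noise is \emph{spherical} if its density has the form $h(\|\nv\|^2)$, and \emph{unimodal} if in addition $h$ is non-increasing. Elliptical noise of known shape is reduced to spherical noise by whitening.

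\subsection{$M$-estimators of the scatter matrix}

The $M$-estimator $\Mc$ and its population version $\Mg=\Mg(\zg)$ are the Hermitian positive definite solutions of
\begin{equation}\label{eq:M}
\Mc=\frac1N\sum_{i=1}^N u\big(\zg^{(i)H}\Mc^{-1}\zg^{(i)}\big)\,\zg^{(i)}\zg^{(i)H},
\qquad
\Mg=E\big[u(\zg^H\Mg^{-1}\zg)\,\zg\zg^H\big].
\end{equation}
Put $\psi(s)=su(s)$ and $K=\sup\psi$. We call $u$ \emph{admissible} in two cases.
\begin{itemize}
\item[-] Maronna's weights: $u$ is positive, continuous and non-increasing on $[0,\infty)$, $\psi$ is non-decreasing and strictly increasing where $\psi<K$, and $m<K<\infty$.
\item[-] Tyler's weight $u(s)=m/s$. Then $K=m$, and the solutions are normalized to have trace $m$.
\end{itemize}
In both cases $u$ is locally Lipschitz on $(0,\infty)$ and $-u\le su'\le0$ almost everywhere. The first class contains Student's and Huber's weights,
\[
u(s)=\frac{m+b}{b+s}\quad(b>0),\qquad u(s)=\frac1\beta\min\Big(1,\frac{k^2}{s}\Big)\quad(k^2/\beta>m).
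\]
We refer to Tyler's, Student's and Huber's weights as the \emph{classical} weights.

\section{Standard properties of $M$-estimators}\label{sec:known}

\subsection{Existence and continuity}\label{sec:cont}

Let $u$ be admissible and let $\zg$ have a density. Then $\Mg(\zg)$ exists and is unique. For real data this is due to Maronna \cite{Maronna} and Tyler \cite{Tyler}; see also \cite{DPS}. The complex case follows by applying the real result to the equal mixture of the real representations of $\zg$ and $j\zg$, as in \cite{Mahot}. By uniqueness, $\Mg(\Bg\zg)=\Bg\Mg(\zg)\Bg^H$ for invertible $\Bg$, up to the normalization in Tyler's case.

Moreover, $\Mc\to\Mg$ almost surely, and $\Mg(\zg)$ is continuous with respect to $L^1$ convergence of the density of $\zg$. We recall the reason. If $\rho'=u$, then $\Mg$ is the unique minimizer of the geodesically convex function
\[
\Sg\mapsto\log\det\Sg+E\big[\rho(\zg^H\Sg^{-1}\zg)-\rho(\|\zg\|^2)\big],
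\]
where the determinant is fixed in Tyler's case. The integrand is locally bounded and locally Lipschitz in $\Sg$, uniformly in $\zg$. In both situations these functions therefore converge locally uniformly, and by convexity their minimizers converge.

\subsection{First-order expansion}\label{sec:lin}

Let $u$ be classical, and choose coordinates in which $\Mg(\zg)=\Ig$. Since $s^2|u'(s)|\le K$, the function
\[
\Psi_\zg(\Sg)=u(\zg^H\Sg^{-1}\zg)\,\zg\zg^H-\Sg
\]
is bounded and Lipschitz near $\Ig$, uniformly in $\zg$. By dominated convergence, $E\Psi_\zg$ is differentiable at $\Ig$ with derivative $-\LL$, where
\begin{equation}\label{eq:L}
\LL(\Dg)=\Dg+E\big[u'(\|\zg\|^2)(\zg^H\Dg\zg)\,\zg\zg^H\big].
\end{equation}
This operator is self-adjoint on Hermitian matrices, and (\ref{eq:M}) gives
\[
\tr\big(\Dg\LL(\Dg)\big)=E\Big[u(\|\zg\|^2)\Big(\|\Dg\zg\|^2-\frac{(\zg^H\Dg\zg)^2}{\|\zg\|^2}\Big)\Big]
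+E\Big[\psi'(\|\zg\|^2)\frac{(\zg^H\Dg\zg)^2}{\|\zg\|^2}\Big].
\]
Both terms are non-negative, and the first is positive unless $\Dg$ is a multiple of $\Ig$. For Student's and Huber's weights the second is positive at $\Dg=\Ig$, because $E\psi(\|\zg\|^2)=m<K$ and $\psi'>0$ where $\psi<K$. Hence $\LL$ is invertible. For Tyler's weight, $\LL(\Ig)=0$ and $\LL$ is invertible on the matrices of trace zero. In that case $\LL^{-1}$ denotes this restricted inverse.

\subsection{A consequence of symmetry}

Suppose that the noise in (\ref{eq:model}) is spherical. A unitary matrix which fixes $\Sp$ pointwise preserves the distribution of $\zg$, so it commutes with $\Mg$. Therefore
\begin{equation}\label{eq:block}
\Mg=\lambda\Ig+\Pg,\qquad\lambda>0,
\end{equation}
where $\Pg$ is Hermitian and vanishes on $\Sp^\perp$. Symmetry gives no information on the sign of $\Pg$.

We say that $\Mg$ \emph{separates} the source if $\Pg$ is positive definite on $\Sp$. In that case the orthogonal projector $\Pic$ onto the $d$ dominant eigenvectors of $\Mc$ converges almost surely to the projector $\Pig$ onto $\Sp$.

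\section{Main results in additive noise}\label{sec:main}

\subsection{Consistency in spherical noise}

The relevant function of the weight is
\[
\phi(s)=s^{m+1}u(s)=s^m\psi(s),\qquad s>0 .
\]

\begin{Thm}\label{th:pos}
Let $u$ be admissible and let the noise be spherical. Then $\Mg$ separates every source under either of the following conditions:
\begin{itemize}
\item[(i)] $\phi$ is strictly convex;
\item[(ii)] the noise is unimodal.
\end{itemize}
If $\phi$ is only convex, then $\Pg$ is positive semidefinite for every source.
\end{Thm}

For a smooth admissible weight,
\[
s^{1-m}\phi''=m(m+1)u+2(m+1)su'+s^2u''\ge(m+1)(m-2)u+s^2u''.
\]
Condition (i) thus holds whenever $u''>0$, and in particular for Tyler's and Student's weights.

\subsection{Proof of Theorem \ref{th:pos}}

\subsubsection{Notations}
Let $\eg\in\Sp$ be a unit eigenvector of $\Mg$, with eigenvalue $\mu$. We have to compare $\mu$ with $\lambda$. We work in an orthonormal basis of eigenvectors of $\Mg$ whose first vector is $\eg$ and whose last $m-d$ vectors span $\Sp^\perp$. Then $x_m=0$ almost surely. By minimality of $\Sp$, $x_1\ne0$ with positive probability.

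Let $\Mt$ be the diagonal matrix obtained from $\Mg$ by replacing its first entry $\mu$ with $\lambda$, and set
\begin{equation}\label{eq:J}
\yg=\Mt^{-1/2}\zg,\qquad J=E\big[u(\|\yg\|^2)\,(|y_1|^2-|y_m|^2)\big].
\end{equation}
The integrand is bounded by $K$ in absolute value.

\subsubsection{Two intermediate results}

\begin{Lem}\label{lem:sign}
The numbers $\mu-\lambda$ and $J$ are both positive, both zero or both negative.
\end{Lem}

\begin{IEEEproof}
Put $X=|z_1|^2/\mu$, $Y=|z_m|^2/\lambda$ and $R=\zg^H\Mg^{-1}\zg-X$. These variables are almost surely positive. For $\kappa>0$ let
\begin{equation}\label{eq:g}
g(\kappa)=u(\kappa X+R)(\kappa X-Y)=\psi(\kappa X+R)-(R+Y)\,u(\kappa X+R).
\end{equation}
The functions $\psi$ and $-u$ are non-decreasing. They cannot both be constant on an interval, since $\psi(s)/u(s)=s$. Hence $g$ is strictly increasing. Finally, $Eg(1)=0$ by (\ref{eq:M}), and $Eg(\mu/\lambda)=J$.
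\end{IEEEproof}

For Tyler's weight and $d=1$, $J/m$ is the eigenvalue gap of the spatial sign covariance matrix studied in \cite{VOK}. In general, the other sources make the noise in $\yg$ anisotropic. The next lemma handles an arbitrary weight together with this anisotropy.

\begin{Lem}\label{lem:id}
Let $\nv$ be a bounded random vector with a unitarily invariant distribution. Let $\Cg=\mathrm{diag}(c_1,\dots,c_m)$ be positive definite with $c_1=c_m=c$, and let $\ag\in\mathbb{C}^m$ satisfy $a_m=0$. For $0\le t\le1$ put
\[
\yg(t)=\sqrt t\,\ag+\big(t\Cg+(1-t)c\Ig\big)^{1/2}\nv .
\]
For any $u\in C^2[0,\infty)$, define $v=(m+1)u+su'$ and $w=m(m+1)u+2(m+1)su'+s^2u''$. Then
\begin{align}
E\big[u(\|\yg(1)\|^2)\big(|y_1(1)|^2-|y_m(1)|^2\big)\big]
&=\int_0^1t^{m-1/2}\,E\big[v(\|\yg(t)\|^2)\re\big(a_1^*y_1(t)\big)\big]\,dt\label{eq:id1}\\
&=|a_1|^2\int_0^1(1-t)\,t^{m-1}\,E\big[w(\|\yg(t)\|^2)\big]\,dt.\label{eq:id2}
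\end{align}
\end{Lem}

\begin{IEEEproof}
See Appendix \ref{app:id}.
\end{IEEEproof}

Conditionally on $\xg$, the vector $\yg$ of (\ref{eq:J}) equals $\yg(1)$ for
\[
\ag=\Mt^{-1/2}\xg,\qquad\Cg=\Mt^{-1},\qquad c=1/\lambda .
\]

\subsubsection{Smoothing of the weight}
An admissible weight need not belong to $C^2[0,\infty)$. For $0<\eps\le1$, let $\chi_\eps$ be a smooth probability density supported in $[1,1+\eps]$, and put
\[
\bar u_\eps(s)=\int u(\theta s)\chi_\eps(\theta)\,d\theta,\qquad
\bar\phi_\eps(s)=s^{m+1}\bar u_\eps(s),\qquad
u_\eps(s)=\bar u_\eps(s+\eps).
\]
Then $u_\eps$ is smooth on $[0,\infty)$, $0<u_\eps\le u$, and $u_\eps\to u$ and $\bar\phi_\eps\to\phi$ locally uniformly on $(0,\infty)$. Moreover, $s\bar u_\eps'\ge-\bar u_\eps$, and $\bar\phi_\eps$ is convex if $\phi$ is.

Let $v_\eps$ and $w_\eps$ be the functions associated with $u_\eps$ in Lemma \ref{lem:id}. Write $q=s+\eps$ and $\alpha=s/q$. Direct calculation gives
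\begin{align}
v_\eps(s)&=(m+1)\bar u_\eps(q)+\alpha q\bar u_\eps'(q)\ \ge\ m\,u_\eps(s),\label{eq:veps}\\
w_\eps(s)-\alpha^2q^{1-m}\bar\phi_\eps''(q)&=(m+1)(1-\alpha)\big[m(1+\alpha)\bar u_\eps(q)+2\alpha q\bar u_\eps'(q)\big]\ \ge\ 0.\label{eq:weps}
\end{align}

\subsubsection{End of the proof for convex $\phi$}
Condition on $\xg$ and on $\|\nv\|=r>0$, so that $\nv$ is uniform on a sphere. Let $J_0$ be the conditional version of (\ref{eq:J}), and let $J_\eps$ be the same quantity with $u_\eps$ in place of $u$ and the same matrix $\Mt$. By dominated convergence $J_\eps\to J_0$. By (\ref{eq:id2}) and (\ref{eq:weps}), $J_\eps\ge0$. Hence $J\ge0$, and Lemma \ref{lem:sign} gives the last assertion of the theorem.

Now let $\phi$ be strictly convex and $a_1\ne0$. The map $(t,\nv)\mapsto\|\yg(t)\|^2$ is smooth on the product of $(0,1)$ and the sphere, which is connected. It takes different values at $\nv=\pm r(a_1/|a_1|)\eg$, so it has a regular point. The image under this map of the product of $(1-t)t^{m-1}dt$ and the uniform distribution therefore dominates a positive multiple of Lebesgue measure on some interval $[s_1,s_2]\subset(0,\infty)$. By (\ref{eq:id2}) and (\ref{eq:weps}), there is $\gamma>0$, independent of $\eps$, such that
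\[
J_\eps\ge\gamma\int_{s_1}^{s_2}\min(s-s_1,s_2-s)\,\bar\phi_\eps''(s+\eps)\,ds
=\gamma\Big[\bar\phi_\eps(s_1+\eps)+\bar\phi_\eps(s_2+\eps)-2\bar\phi_\eps\Big(\frac{s_1+s_2}2+\eps\Big)\Big].
\]
The right-hand side has a positive limit by strict convexity. Thus $J_0>0$ whenever $x_1\ne0$. It follows that $J>0$ and $\mu>\lambda$.

\subsubsection{End of the proof for unimodal noise}
We use a reflection argument in the spirit of Anderson's inequality \cite{Anderson}. A unimodal noise is a mixture of uniform distributions on centered balls. Condition on $\xg$ and on the ball, and define $J_0$ and $J_\eps$ as above. If $a_1=0$, then $J_0=0$ by (\ref{eq:id1}).

Let $a_1\ne0$ and $t>0$. The vector $\yg(t)$ is uniform on an ellipsoid $D_t$, centered at $\sqrt t\,\ag$ and defined by a diagonal matrix. Let $D_t'$ be its image under $y_1\mapsto-y_1$. The function $v_\eps(\|\yg\|^2)\re(a_1^*y_1)$ is odd under this map, so its integral over $D_t\cap D_t'$ vanishes. On $D_t\setminus D_t'$ one has $|y_1-\sqrt t\,a_1|<|y_1+\sqrt t\,a_1|$, that is, $\re(a_1^*y_1)>0$. This set has positive volume, because the two ellipsoids have equal volumes and distinct centers. By (\ref{eq:id1}), (\ref{eq:veps}) and Fatou's lemma,
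\[
J_0\ge m\int_0^1\frac{t^{m-1/2}}{\mathrm{vol}(D_t)}\int_{D_t\setminus D_t'}u(\|\yg\|^2)\re(a_1^*y_1)\,d\yg\,dt>0 .
\]
Again $J>0$ and $\mu>\lambda$. This proves Theorem \ref{th:pos}.

\subsection{Necessity of the convexity condition}

Consider a single Gaussian source $\xg=\sqrt p\,g_0\,\eg$, where $g_0\sim\CN(0,1)$ and $\|\eg\|=1$. We say that a spherical noise \emph{inverts weak sources} if $\mu<\lambda$ for all sufficiently small $p>0$. The dominant eigenvector of $\Mc$ then becomes orthogonal to $\eg$ as $N\to\infty$. The MUSIC criterion $\|(\Ig-\Pic)\eg\|^2$, which should vanish at the true steering vector, tends to its largest possible value.

\begin{Thm}\label{th:neg}
Let $u$ be one of Maronna's weights.
\begin{itemize}
\item[(i)] If $\phi$ is not convex, then for some admissible multiple of $u$ there is a spherical noise which inverts weak sources.
\item[(ii)] If $\phi$ is convex but not strictly convex, then for some admissible multiple of $u$ there are a spherical noise and a source with $d=1$ such that $\Pg=0$.
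\item[(iii)] For each of Huber's weights, with no change of $k$ or $\beta$, there is a spherical noise which inverts weak sources.
\end{itemize}
In each case the noise density can be taken smooth and compactly supported.
\end{Thm}

Together with Theorem \ref{th:pos}, this gives the announced criterion: \emph{all admissible multiples of $u$ separate every source in every spherical noise if and only if $\phi$ is strictly convex.}

\begin{IEEEproof}
We first compute $J$ for a weak Gaussian source. Let $h$ be smooth with compact support in $(0,\infty)$, and suppose that
\begin{equation}\label{eq:norm}
E\psi(\|\nv\|^2)=m .
\end{equation}
Then $\Mg(\nv)=\Ig$. By Taylor's formula, the density of $\zg$ is
\[
h(\|\zg\|^2)+p\big[h'(\|\zg\|^2)+|z_1|^2h''(\|\zg\|^2)\big]+O(p^{3/2})\quad\text{in }L^1 .
\]
In particular $\lambda\to1$ as $p\to0$, by Section \ref{sec:cont}. Since $d=1$, we have $\Mt=\lambda\Ig$, and the radial terms of the density do not contribute to $J$. The mean of $|z_1|^2(|z_1|^2-|z_m|^2)$ on the unit sphere is $1/(m(m+1))$. Integration in polar coordinates gives
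\begin{equation}\label{eq:weak}
J=p\,\frac{\pi^m}{(m+1)!}\int_0^\infty\phi(s)h''(s)\,ds+o(p).
\end{equation}
By Lemma \ref{lem:sign}, the noise inverts weak sources if $\int\phi h''<0$.

(i) If $\phi$ is not convex, its second derivative is not a non-negative distribution. Hence there is a smooth $h\ge0$, compactly supported in $(0,\infty)$, with $\int\phi h''<0$. Normalize $h$ so that it defines a density. We have $E\psi(\|\nv\|^2)<K$. Otherwise $\psi=K$ on the support of $h$, and $\int\phi h''=Km(m-1)\int s^{m-2}h>0$. The multiple $mu/E\psi(\|\nv\|^2)$ is therefore admissible. It satisfies (\ref{eq:norm}), and (\ref{eq:weak}) applies to it.

(ii) Here $\phi$ is affine on an open interval $I$. On $I$, the function $u$ is smooth and $w=s^{1-m}\phi''=0$. Also $\psi<K$ on $I$, since $Ks^m$ is affine on no interval. Take a smooth $h$ with compact support in $I$, and rescale $u$ as in (i). Let $\xg=\eps e^{j\theta}\eg$, with $\theta$ uniform. As $\eps\to0$ we have $\lambda\to1$. For small $\eps$, all the values $\|\yg(t)\|^2=\|\sqrt t\,\xg+\nv\|^2/\lambda$ thus lie in a compact subinterval of $I$. Apply (\ref{eq:id2}) to a smooth function equal to $u$ near that subinterval. We get $J=0$, and so $\mu=\lambda$.

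(iii) Now $\beta\phi(s)=\min(s^{m+1},k^2s^m)$. Its second derivative is the sum of a function bounded above by $m(m+1)s^{m-1}$ and of a point mass $-k^{2m}$ at $s=k^2$. Let $f(s)=\pi^ms^{m-1}h(s)/(m-1)!$ be the density of $\|\nv\|^2$. Then
\begin{equation}\label{eq:hub}
\frac{\beta\pi^m}{(m-1)!}\int\phi h''\le m(m+1)-k^2f(k^2).
\end{equation}
Take for $f$ a mixture of a fixed smooth bump supported in $\{0<\psi<m\}$ and of a narrow smooth bump centered at $k^2$. Since $\psi(k^2)=K>m$, the proportions can be chosen so that (\ref{eq:norm}) holds, and the proportion of the second bump has a positive limit as its width tends to zero. Then $f(k^2)\to\infty$, and (\ref{eq:hub}) becomes negative.
\end{IEEEproof}

\subsection{Necessity of spherical noise}

For the SCM, it is enough that the covariance of the noise be a multiple of $\Ig$. The corresponding condition on $\Mg(\nv)$ is not enough for the robust estimators.

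\begin{Thm}\label{th:noise}
Let $u$ be a classical weight. Let $\nv$ have a density, be circular ($e^{j\theta}\nv$ is distributed as $\nv$ for all $\theta$), and be such that $\Mg(\nv)$ is a multiple of $\Ig$. Suppose that $\Sp$ is an invariant subspace of $\Mg(\xg+\nv)$ for every bounded source with $d\le\min(2,m-1)$. Then $\nv$ is spherical.
\end{Thm}

\begin{IEEEproof}
See Appendix \ref{app:noise}.
\end{IEEEproof}

Since $\Pic$ commutes with $\Mc$, it stays away from $\Pig$ as $N\to\infty$ when $\Sp$ is not invariant under $\Mg$. Thus, among the noises considered in Theorem \ref{th:noise}, \emph{Tyler's and Student's subspace estimates are consistent for every source if and only if the noise is spherical.}

\subsection{Eigenvalue gap and asymptotic distribution}

For Tyler's weight, identity (\ref{eq:id2}) also gives a quantitative statement.

\begin{Thm}\label{th:gap}
Let $u$ be Tyler's weight and let the noise be spherical. For every source and every unit eigenvector $\eg\in\Sp$ of $\Mg$, with eigenvalue $\mu$,
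\begin{equation}\label{eq:gap}
\frac{\mu-\lambda}{\mu+(m-1)\lambda}\ \ge\ \frac{m(m-d)}{(m+1)(m-d+1)}\;E\left[\frac{|\eg^H\xg|^2}{\|\xg\|^2+\|\nv\|^2}\right].
\end{equation}
\end{Thm}

The constant is at least $1/3$. For $d=1$, the left-hand side computed from $E[\zg\zg^H]$ would be $E\|\xg\|^2/E[\|\xg\|^2+\|\nv\|^2]$. In (\ref{eq:gap}), this ratio of expectations is replaced by the expectation of the ratio, on which rare noise impulses have little effect. For a weak Gaussian source in $\CN(\mathbf0,\Ig)$ noise, the two sides are equivalent to $p/m$ and $p/(m+1)$. For $d=1$ the constant is therefore optimal up to the factor $1+1/m$.

\begin{IEEEproof}
We bound $J$ on both sides. By Theorem \ref{th:pos}, all the entries of the diagonal of $\Mt$ are at least $\lambda$. Conditionally on $\xg$ and $\|\nv\|=r$, we thus have $E\|\yg(t)\|^2\le(\|\xg\|^2+r^2)/\lambda$, while $|a_1|^2=|x_1|^2/\lambda$. By (\ref{eq:weps}), $\liminf_{\eps\to0}w_\eps(s)\ge m^2(m-1)/s$. Apply Fatou's lemma and Jensen's inequality in (\ref{eq:id2}). Since $\int_0^1(1-t)t^{m-1}dt=1/(m(m+1))$, we obtain
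\begin{equation}\label{eq:low}
J\ge\frac{m(m-1)}{m+1}\,E\left[\frac{|x_1|^2}{\|\xg\|^2+\|\nv\|^2}\right].
\end{equation}

With the notation of (\ref{eq:g}), put $\delta=\mu/\lambda-1>0$, $\omega=X/(X+R)$ and $\omega'=Y/(X+R)$. Equation (\ref{eq:M}) gives $E\omega=1/m$, and
\[
J=E[g(1+\delta)-g(1)]=m\,E\left[\frac{\delta\omega(1-\omega+\omega')}{1+\delta\omega}\right].
\]
By symmetry, $\omega'$ may be replaced with the average of the analogous ratios for the last $m-d$ coordinates. This average is at most $(1-\omega)/(m-d)$. The function $\omega(1-\omega)/(1+\delta\omega)$ is concave on $[0,1]$, so
\begin{equation}\label{eq:up}
J\le\frac{m-d+1}{m-d}\cdot\frac{(m-1)\delta}{m+\delta}.
\end{equation}
Inequality (\ref{eq:gap}) follows from (\ref{eq:low}) and (\ref{eq:up}).
\end{IEEEproof}

Once separation is known, the asymptotic distribution of $\Pic$ follows from a standard perturbation argument, as in the elliptical case \cite{AD}. Let the columns of $\Ug_s$ and $\Ug_n$ be orthonormal bases of $\Sp$ and $\Sp^\perp$. Put $\zg_s=\Ug_s^H\zg$, $\zg_n=\Ug_n^H\zg$, $\Mg_s=\Ug_s^H\Mg\Ug_s$, $Q=\zg^H\Mg^{-1}\zg$, and
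\[
\Ag=\Ig+\frac{\Mg_s^{-1}E\big[u'(Q)\|\zg_n\|^2\zg_s\zg_s^H\big]}{\lambda(m-d)},\qquad
\Bg=\frac{E\big[u(Q)^2\|\zg_n\|^2\zg_s\zg_s^H\big]}{m-d}.
\]

\begin{Prop}\label{pr:clt}
Let $u$ be classical, let the noise be spherical, and suppose that $\Mg$ separates the source. Then
\[
\sqrt N\,\Ug_n^H\Pic\,\Ug_s\overset{d}{\longrightarrow}\mathbf{G}\,\Bg^{1/2}\Ag^{-1}(\Mg_s-\lambda\Ig)^{-1},
\]
where the $(m-d)\times d$ matrix $\mathbf{G}$ has independent $\CN(0,1)$ entries.
\end{Prop}

\begin{IEEEproof}
A consistent zero of a bounded, uniformly Lipschitz estimating function is asymptotically linear when the mean of that function has an invertible derivative \cite[Theorem 5.21]{vdV}. Section \ref{sec:known} verifies these conditions. In Tyler's case we rescale $\Mc$ so that $\tr(\Mg^{-1}\Mc)=m$, which does not change $\Pic$, and keep the trace-zero part of the whitened equation. With $\Dg=\sqrt N(\Mc-\Mg)$, we get $\Dg=O_P(1)$ and
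\[
\Dg+E\big[u'(Q)(\zg^H\Mg^{-1}\Dg\Mg^{-1}\zg)\,\zg\zg^H\big]=\frac1{\sqrt N}\sum_{i=1}^N\Psi_{\zg^{(i)}}(\Mg)+o_P(1),
\]
where the expectation is over $\zg$ only. Given $\zg_s$, the distribution of $\zg_n$ is unitarily invariant. The operator on the left therefore preserves block diagonal and block off-diagonal matrices, and it acts on $\Dg_{ns}=\Ug_n^H\Dg\Ug_s$ by $\Dg_{ns}\mapsto\Dg_{ns}\Ag$. In particular $\Ag$ is invertible. By the same invariance and the central limit theorem, the corresponding block of the right-hand side converges to $\mathbf{G}\Bg^{1/2}$. Finally, first-order perturbation of a spectral projector gives $\sqrt N\,\Ug_n^H\Pic\Ug_s=\Dg_{ns}(\Mg_s-\lambda\Ig)^{-1}+o_P(1)$.
\end{IEEEproof}

For $d=1$, the matrices $\Ag$ and $\Bg$ are scalars $A$ and $B$, and the entries of the limit have variance
\begin{equation}\label{eq:V}
V=\frac{B}{A^2(\mu-\lambda)^2}.
\end{equation}
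For Gaussian snapshots this equals $\sigma_1\mu\lambda/(\mu-\lambda)^2$, in agreement with \cite{Mahot}.

\section{Examples}\label{sec:ex}

\subsection{MUSIC in K-distributed noise}

Let $\nv=\sqrt\tau\,\gv$, where $\gv\sim\CN(\mathbf0,\Ig)$ and $\tau$ is an independent gamma variable of shape $\nu$ and mean one. The function $h(s)=E[(\pi\tau)^{-m}e^{-s/\tau}]$ is decreasing, as it is for every compound Gaussian noise. By Theorem \ref{th:pos}(ii), the subspace estimate used in \cite{Mahot} is consistent at every SNR, for every $d<m$ and every source distribution.

Now take Tyler's weight, a single Gaussian source of power $p$, and $\nu<1$. Put $T=|g_0|^2/\|\gv\|^2$. The substitution $\tau=pTt$ and monotone convergence give, as $p\to0$,
\[
E\left[\frac{\|\xg\|^2}{\|\xg\|^2+\|\nv\|^2}\right]
=\frac{(\nu p)^\nu}{\Gamma(\nu)}\,E\left[T^\nu\int_0^\infty\frac{t^{\nu-1}e^{-\nu pTt}}{1+t}\,dt\right]
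=\left(\frac{\Gamma(1-\nu)\Gamma(1+\nu)\Gamma(m-\nu)}{\Gamma(m)}+o(1)\right)(\nu p)^\nu .
\]
By Theorem \ref{th:gap}, $\delta=\mu/\lambda-1$ is at least of order $p^\nu$. For the covariance matrix it equals $p$.

Let $\eta=E[\omega(1-\omega)]$, with $\omega$ as in the proof of Theorem \ref{th:gap}. Since $E\omega=1/m$, we have $\eta\le(m-1)/m^2$. Hence
\[
A=1-\frac{m\eta}{m-1}\ge\frac{m-1}m,\qquad B=\frac{m^2\eta}{m-1}\,\mu\lambda\le\mu\lambda,
\]
and (\ref{eq:V}) yields
\[
V\le\Big(\frac m{m-1}\Big)^2\,\frac{1+\delta}{\delta^2}=O(p^{-2\nu}).
\]
For the SCM, the same expansion with $u=1$ gives $V=(p+1+1/\nu)/p^2$ in this noise, and $V=(p+1)/p^2$ in Gaussian noise of equal power. With the value $\nu=0.1$ of \cite{Mahot}, the comparison is between $O(p^{-0.2})$ and $p^{-2}$. In additive noise, therefore, no factor independent of the SNR can play the role of $\sigma_1$. This agrees with the observation of \cite{ABJ} that K-distributed noise can be much more favorable to direction finding than Gaussian noise. We do not claim that Tyler's estimator is optimal in this model.

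\subsection{Independent sensor noises}

Let the coordinates of $\nv$ be independent, identically distributed, circular and non-Gaussian, with a density. Invariance under permutations and under changes of phase shows that $\Mg(\nv)$ is a multiple of $\Ig$. But $\nv$ is not spherical, because a spherical vector with independent coordinates is Gaussian. By Theorem \ref{th:noise}, each classical $M$-estimator gives an inconsistent subspace estimate for some bounded source. If the noise has finite variance, the SCM is consistent for that same source. The theorem does not assert that the subspace in question is spanned by steering vectors of a prescribed array.

\subsection{Real data}

For real spherical noise in $\mathbb{R}^m$, Lemma \ref{lem:id} holds with $m/2$ in place of $m$ in $v$, $w$ and the powers of $t$; see the end of Appendix \ref{app:id}. The proof of Theorem \ref{th:pos} then applies with $\phi(s)=s^{m/2}\psi(s)$.

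For Tyler's weight in the real plane this function is affine, and separation can indeed fail. Identify $\mathbb{R}^2$ with $\mathbb{C}$, and let $z=x+r\zeta$ with $|x|<r$ and $\zeta$ uniform on the unit circle. Then
\[
z/z^*=\zeta(x+r\zeta)/(r+x^*\zeta).
\]
The right-hand side is holomorphic near the closed unit disc and vanishes at $\zeta=0$, so its mean is zero. Tyler's equation is therefore solved by the identity matrix whenever the source is almost surely smaller than the noise. By Theorem \ref{th:pos}, this cannot happen with two complex sensors.

\section{Conclusion}\label{sec:conc}

We have studied the limit of complex $M$-estimators when an arbitrary low-rank source is added to an independent noise. In unimodal spherical noise, the signal subspace is always the dominant eigenspace. For all spherical noises and all normalizations of the weight, the exact condition is the strict convexity of $s^{m+1}u(s)$. Tyler's and Student's weights satisfy it. Huber's weight does not, and it inverts weak sources when the noise amplitude is sufficiently concentrated at its threshold. For these three estimators, sphericity of the noise cannot be weakened to whiteness. Finally, the gain of Tyler's estimator over the SCM in additive impulsive noise can be unbounded as the SNR decreases, an effect which is absent from the model of elliptical snapshots.

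\appendices

\section{Proof of Lemma \ref{lem:id}}\label{app:id}

\subsection{Gaussian noise and exponential weights}

We first prove the identities for $\nv\sim\CN(\mathbf0,\Ig)$ and $u(s)=e^{-\tau s}$, with $\tau>0$. If $y\sim\CN(b,\gamma)$, then
\[
Ee^{-\tau|y|^2}=\frac1{1+\tau\gamma}\exp\Big(-\frac{\tau|b|^2}{1+\tau\gamma}\Big),
\]
and the distribution of $y$ reweighted by $e^{-\tau|y|^2}$ is $\CN\big(b/(1+\tau\gamma),\gamma/(1+\tau\gamma)\big)$.

Put $\gamma_i=c_i-c$, $\zeta=\tau/(1+\tau c)$ and
\[
G(\theta)=\theta^{m+1}\prod_{i=1}^m\frac1{1+\theta\gamma_i}\exp\Big(-\frac{\theta|a_i|^2}{1+\theta\gamma_i}\Big),\qquad0\le\theta<1/c .
\]
The coordinates $y_i(t)\sim\CN(\sqrt t\,a_i,c+t\gamma_i)$ are independent, and $1+\tau(c+t\gamma_i)=(1+\tau c)(1+t\zeta\gamma_i)$. Since $\gamma_1=0$, we obtain for $t>0$
\begin{align}
\tau^{m+1}E\big[e^{-\tau\|\yg(t)\|^2}\big]&=t^{-m-1}(1+\tau c)\,G(t\zeta),\label{eq:A1}\\
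\tau^{m+1}E\big[e^{-\tau\|\yg(t)\|^2}\re(a_1^*y_1(t))\big]&=|a_1|^2\,t^{-m-1/2}\,G(t\zeta).\label{eq:A2}
\end{align}
After reweighting, $y_1(1)$ and $y_m(1)$ have equal variances, and their means are $a_1/(1+\tau c)$ and $0$. The left-hand side of (\ref{eq:id1}) is therefore
\begin{equation}\label{eq:A3}
\frac{|a_1|^2\,G(\zeta)}{\tau^{m+1}(1+\tau c)} .
\end{equation}

For this weight,
\[
v(s)=\tau^{-m}\,\partial_\tau\big(\tau^{m+1}e^{-\tau s}\big),\qquad
w(s)=\tau^{1-m}\,\partial_\tau^2\big(\tau^{m+1}e^{-\tau s}\big).
\]
Moreover, $d\zeta/d\tau=(1+\tau c)^{-2}$, which gives
\[
\partial_\tau^2\big[(1+\tau c)G(t\zeta)\big]=\partial_\tau\Big[cG(t\zeta)+\frac{tG'(t\zeta)}{1+\tau c}\Big]=\frac{t^2G''(t\zeta)}{(1+\tau c)^3}.
\]
Differentiating (\ref{eq:A2}) once and (\ref{eq:A1}) twice, we find
\[
t^{m-1/2}E\big[v(\|\yg(t)\|^2)\re(a_1^*y_1(t))\big]=\frac{|a_1|^2G'(t\zeta)}{\tau^m(1+\tau c)^2},\qquad
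t^{m-1}E\big[w(\|\yg(t)\|^2)\big]=\frac{G''(t\zeta)}{\tau^{m-1}(1+\tau c)^3}.
\]
Since $G(0)=G'(0)=0$,
\[
\int_0^1G'(t\zeta)\,dt=\frac{G(\zeta)}\zeta,\qquad\int_0^1(1-t)G''(t\zeta)\,dt=\frac{G(\zeta)}{\zeta^2}.
\]
The right-hand sides of (\ref{eq:id1}) and (\ref{eq:id2}) are thus both equal to (\ref{eq:A3}).

\subsection{General noise and general weights}

Replacing $\Cg$ with $\sigma^2\Cg$ extends the identities to $\nv=\sigma\gv$, where $\gv\sim\CN(\mathbf0,\Ig)$ and $\sigma>0$. They are linear in $u$. Differentiating them repeatedly in $\tau$ and letting $\tau\to0$, we obtain them for every polynomial $u$.

Fix a polynomial $u$, and let $\nv$ be uniform on the sphere of radius $r$. The difference between the two sides of either identity is a polynomial $\sum_l\alpha_lr^l$. Averaging over $r=\sigma\|\gv\|$ gives $\sum_l\alpha_l\sigma^lE\|\gv\|^l=0$ for all $\sigma>0$, so every $\alpha_l$ vanishes. The identities thus hold on every sphere, and hence for every bounded unitarily invariant $\nv$. For such a noise, $\|\yg(t)\|^2$ stays in a compact interval. Polynomials are dense in $C^2$ of that interval, which proves the lemma.

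In the real case, start from a centered Gaussian noise of covariance $\Ig/2$. In the definition of $G$, replace $\theta^{m+1}$ with $\theta^{m/2+1}$ and the prefactors $(1+\theta\gamma_i)^{-1}$ with their square roots. The calculation is then the same, with $m/2$ in place of $m$ in the exponents.

\section{Proof of Theorem \ref{th:noise}}\label{app:noise}

After rescaling, $\Mg(\nv)=\Ig$. Let $\LL$ be the operator (\ref{eq:L}) associated with $\nv$. For $\ag\in\mathbb{C}^m$ put
\[
\Tg(\ag)=E\big[u(\|\ag+\nv\|^2)(\ag+\nv)(\ag+\nv)^H\big],\qquad\Rg(\ag)=\Tg(\ag)-\Ig .
\]
In Tyler's case $\Rg(\ag)$ has trace zero, so $\LL^{-1}\Rg(\ag)$ is always defined.

\subsection{Intermittent sources}

We first show that every $\ag\ne\mathbf0$ is an eigenvector of $\Tg(\ag)$. Let $\bg$ be arbitrary if $m\ge3$, and let $\bg=\ag$ if $m=2$. Consider the source which is a mixture of the constants $\ag$, $\bg$ and $\mathbf0$, with proportions $\eps$, $\eps^2$ and $1-\eps-\eps^2$. Its matrix $\Mg_\eps$ tends to $\Ig$ as $\eps\to0$, and satisfies
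\[
(1-\eps-\eps^2)\,E\Psi_\nv(\Mg_\eps)+\eps\,E\Psi_{\ag+\nv}(\Mg_\eps)=O(\eps^2).
\]
By Section \ref{sec:lin}, $\Mg_\eps=\Ig+\eps\,\LL^{-1}\Rg(\ag)+o(\eps)$. The Hermitian matrix $\LL^{-1}\Rg(\ag)$ therefore leaves $\spn(\ag,\bg)$ invariant. Hence $\ag$ and all non-zero vectors orthogonal to $\ag$ are eigenvectors of it, that is,
\begin{equation}\label{eq:B1}
\LL^{-1}\Rg(\ag)\in\spn_{\mathbb{R}}(\Ig,\ag\ag^H).
\end{equation}
Let $\ag$ tend to infinity along a unit vector $\eg$. Then $\Rg(\ag)\to K\eg\eg^H-\Ig$, so that
\begin{equation}\label{eq:B2}
\LL^{-1}(K\eg\eg^H-\Ig)=\alpha(\eg)\Ig+\gamma(\eg)\eg\eg^H
\end{equation}
for some real numbers $\alpha(\eg)$ and $\gamma(\eg)$.

If $K>m$, sum (\ref{eq:B2}) over an orthonormal basis. The matrix $(K-m)\LL^{-1}(\Ig)$ is diagonal in every such basis, so $\LL(\Ig)$ is a multiple of $\Ig$. This also holds in Tyler's case, where $\LL(\Ig)=0$. Now apply $\LL$ to (\ref{eq:B2}). Since $K\eg\eg^H-\Ig$ is not a multiple of $\Ig$, we get $\gamma(\eg)\ne0$, and $\LL$ preserves $\spn_{\mathbb{R}}(\Ig,\eg\eg^H)$. By (\ref{eq:B1}), $\Rg(\ag)\in\spn_{\mathbb{R}}(\Ig,\ag\ag^H)$. In particular,
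\begin{equation}\label{eq:B3}
\Tg(\ag)\,\ag\in\mathbb{R}\,\ag\qquad\text{for all }\ag .
\end{equation}

\subsection{A radial potential}

Let $F'=\rho$ and $\rho'=u$, and let $\partial_l$, $\bar\partial_l$ denote the Wirtinger derivatives with respect to $a_l$ and $a_l^*$. Define $\Theta(\ag)=E\,\Theta_\nv(\ag)$, where
\[
\Theta_\nv(\ag)=F(\|\ag+\nv\|^2)-F(\|\nv\|^2)-2\rho(\|\nv\|^2)\re(\nv^H\ag)-\rho(1+\|\nv\|^2)\|\ag\|^2 .
\]
The subtracted terms make moment assumptions unnecessary. Indeed, $\Theta_\nv(\mathbf0)=0$ and
\[
\bar\partial\,\Theta_\nv(\ag)=\big[\rho(\|\ag+\nv\|^2)-\rho(1+\|\nv\|^2)\big](\ag+\nv)-\big[\rho(\|\nv\|^2)-\rho(1+\|\nv\|^2)\big]\nv .
\]
Since $|\rho(s)-\rho(s')|\le K|\log(s/s')|$, this gradient is continuous in $\ag$ and bounded on bounded sets, uniformly in $\nv$. The second derivatives are bounded by a constant times $1+|\log(\|\ag+\nv\|^2/(1+\|\nv\|^2))|$, whose integral over any fixed ball is bounded uniformly in $\nv$. Thus $\Theta$ is of class $C^1$. By Fubini's theorem it has locally integrable weak second derivatives, and
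\begin{equation}\label{eq:B4}
\bar\partial_i\partial_l\Theta(\ag)=T_{il}(\ag)+\delta_{il}\,E\big[\rho(\|\ag+\nv\|^2)-\rho(1+\|\nv\|^2)\big].
\end{equation}

Circularity of $\nv$ gives $\Theta(e^{j\theta}\ag)=\Theta(\ag)$. Differentiation in $\theta$ shows that the continuous function $W(\ag)=\sum_la_l\partial_l\Theta(\ag)$ is real. By (\ref{eq:B3}) and (\ref{eq:B4}), its weak real gradient $2\bar\partial W$ is a real multiple of $\ag$ almost everywhere. The derivative of $W$ along every rotation field therefore vanishes, so $W$ is radial. Since $\Theta(\ag)=2\int_0^1W(t\ag)\,dt/t$, the function $\Theta$ is radial as well.

\subsection{Deconvolution}

Let $\Ug$ be unitary. We have $\Theta_{\Ug\nv}(\ag)=\Theta_\nv(\Ug^H\ag)$, so $\nv$ and $\Ug\nv$ have the same potential $\Theta$. By (\ref{eq:B4}), they have the same function $T_{12}$. Their densities $f$ and $f_\Ug$ are even, and hence
\begin{equation}\label{eq:B5}
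\Phi*(f-f_\Ug)=0,\qquad\text{where }\Phi(\zg)=u(\|\zg\|^2)\,z_1z_2^* .
\end{equation}

The function $\Phi$ is bounded. We claim that its Fourier transform $\widehat\Phi$, taken with the kernel $e^{-2j\re(\xig^H\zg)}$, is real analytic outside the origin. Suppose first that $u(s)=1/(b+s)=\int_0^\infty e^{-\tau(b+s)}d\tau$ with $b\ge0$. For $\xig\ne\mathbf0$, the Gaussian integral gives
\[
\widehat\Phi(\xig)=-\pi^m\,\xi_1\xi_2^*\int_0^\infty\tau^{-m-2}\,e^{-b\tau-\|\xig\|^2/\tau}\,d\tau .
\]
This proves the claim for Tyler's and Student's weights. For Huber's weight, $\Phi$ differs from a multiple of Tyler's function by a bounded function with compact support, whose transform is analytic everywhere.

The transform $\widehat\Phi$ is not supported at the origin, since $\Phi$ is bounded and non-constant, and so is not a polynomial. By analyticity, its support is the whole space. We now use the following fact \cite[Theorem 9.3]{Rudin}: if $\Phi\in L^\infty$, $f_0\in L^1$ and $\Phi*f_0=0$, then $\widehat{f_0}$ vanishes on the support of $\widehat\Phi$. Applied to (\ref{eq:B5}), it gives $f=f_\Ug$ almost everywhere. The distribution of $\nv$ is thus unitarily invariant, and $\nv$ is spherical.

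\end{document}
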